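# Alternating Projection for Matérn Gaussian Processes without a Condition Number

Claude

*Autonomous unpublished manuscript*

## Abstract

Alternating projection solves a Gaussian process (GP) linear system while reading only a few columns of the kernel matrix at a time. Wu et al. (2024) prove that its squared error after $t$ epochs decays like $\exp(-t/\kappa')$. The block condition number $\kappa'$ is unbounded as the noise shrinks and the inputs cluster, and acceleration only replaces it by its square root. In this work, we remove the condition number for Matérn kernels of any non-integer smoothness $\nu$, including $\nu=3/2$ and $\nu=5/2$. We construct $O(n)$ overlapping blocks of constant size and show that greedy projections on them improve the rate to $\exp(-t/\kappa'-\gamma t)$, where $\gamma>0$ depends only on $\nu$ and the input dimension $d$. The guarantee is deterministic and holds for arbitrary distinct inputs, lengthscales, noise levels (including zero) and right-hand sides. We also show that overlap is necessary, and we identify the smallest sufficient block size. For noise-free Matérn-$3/2$ systems it is exactly $3\cdot2^{d-1}$.

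## 1 INTRODUCTION

Exact GP regression on $n$ points is dominated by solves with a dense $n\times n$ kernel matrix $K$. On large datasets $K$ cannot be stored. Solvers therefore recompute its columns on demand, and their cost is measured in passes over the matrix.

Wu et al. (2024) proposed alternating projection for this setting. Their method partitions the data and repeatedly solves the subsystem on the block with the largest residual. Their main theorem guarantees a constant-factor decrease of the error every $\kappa'$ passes. With blocks of size $b$ and noise variance $\sigma^2$, the number $\kappa'$ can be of order $b/\sigma^2$.

The other guarantees in Table 1 also deteriorate at small noise. Accelerated methods need $\sqrt{\kappa'}$ passes. Sketching methods avoid condition numbers once the block size exceeds the effective dimension, but that dimension tends to $n$ as $\sigma\to0$. This paper shows that, for Matérn kernels, blocks of constant size suffice if they are allowed to overlap.

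**Table 1:** Passes over $K$ per constant-factor decrease of the error.

| Method | Passes | Conditions |
|---|---|---|
| Alternating projection (Wu et al., 2024) | $O(\kappa')$ | deterministic |
| Conjugate gradients | $O(\sqrt\kappa)$ | deterministic; $\kappa=\mathrm{cond}(K)\ge\kappa'$ |
| Accelerated coordinate descent (Lee and Sidford, 2013; Allen-Zhu et al., 2016) | $O(\sqrt{\kappa'})$ | randomized |
| Sketch-and-project (Rathore et al., 2024) | polylogarithmic | randomized; block size grows with the effective dimension |
| **Theorem 1** | $O(1)$ | deterministic; Matérn kernel with fixed $\nu\notin\mathbb N$ and $d$ |

**Contributions.** We prove that greedy alternating projection on a suitable family of small blocks converges at a rate that depends only on $\nu$ and $d$ (Theorem 1). Including the construction of the blocks, one right-hand side is solved to relative error $\epsilon$ in $O(n^2\log(1/\epsilon))$ operations and $O(n)$ memory. We complement this with lower bounds (Theorem 2): no selection rule on a partition beats the order $\kappa'$, and neither our block size nor our order of updates can be reduced. The proofs connect alternating projection with the finiteness principle of Whitney extension theory.

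## 2 SETUP AND BACKGROUND

**Notation.** Let $x_1,\dots,x_n\in\mathbb R^d$ be distinct, with $n\ge2$ and $\rho_{ij}=|x_i-x_j|$. Fix $\nu=p+\alpha$ with an integer $p\ge0$ and $0<\alpha<1$. Set
$$s=\nu+d/2,\qquad D=\binom{d+p}{p},\qquad N=2^D .$$
The constants in $O(\cdot)$, $\lesssim$ and $\asymp$ depend only on $\nu$ and $d$. A set is *small* if its cardinality is $O(1)$.

**Matérn Matrices.** Let $\phi$ have Fourier transform proportional to $(1+|\xi|^2)^{-s}$, with $\phi(0)=1$. A *Matérn matrix* has entries
$$K_{ij}=a^2\phi\big(L(x_i-x_j)\big)+\sigma_i^2\,\mathbb 1[i=j],$$
where $a>0$, the lengthscale matrix $L$ is invertible, and $\sigma_i\ge0$. After rescaling the inputs and $K$, we may assume that $a=1$ and $L$ is the identity.

The reproducing kernel Hilbert space $\mathcal H$ of $\phi$ is the Sobolev space $H^s(\mathbb R^d)$. Let $C^\nu$ be the space of functions with bounded derivatives up to order $p$ and $\alpha$-Hölder derivatives of order $p$. Since $\nu$ is not an integer, the Sobolev embedding gives $\|F\|_{C^\nu}\lesssim\|F\|_{\mathcal H}$.

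**Alternating Projection.** Let $B\in\mathbb R^{n\times q}$ and $W^*=K^{-1}B$. For an iterate $W$ with residual $R=B-KW$, the update on a block $I\subseteq[n]$ is
$$Z=K_{I,I}^{-1}R_I,\qquad W_I\leftarrow W_I+Z,\qquad R\leftarrow R-K_{:,I}Z. \tag{1}$$
Write $\|W\|_K^2=\operatorname{tr}(W^\top KW)$, and define the *gain* of $I$ as
$$\|R\|_I^2=\operatorname{tr}\big(R_I^\top K_{I,I}^{-1}R_I\big).$$
Then $\|W-W^*\|_K^2=\|R\|_{[n]}^2$. Expanding the square shows that (1) decreases this error by exactly $\|R\|_I^2$.

For a partition $\mathcal P$ into $m$ blocks, let $\kappa'=\max_{I\in\mathcal P}\lambda_{\max}(K_{I,I})/\lambda_{\min}(K)$. Theorem 1 of Wu et al. (2024) states that $m$ updates, each on the block of $\mathcal P$ maximizing $\|R_I\|_F$, multiply the squared error by at most $e^{-1/\kappa'}$.

**Two Interpolation Norms.** For $f\in\mathbb R^n$, the minimum-norm interpolation formula reads
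$$\|f\|_I^2=\min\Big\{\|F\|_{\mathcal H}^2+\sum_{i\in I}z_i^2:\ F(x_i)+\sigma_iz_i=f_i\text{ for }i\in I\Big\}. \tag{2}$$
We compare it with the Hölder analogue
$$[f]_I=\inf\big\{M:\ \text{some }F\text{ has }\|F\|_{C^\nu}\le M\text{ and }|F(x_i)-f_i|\le M\sigma_i\text{ for }i\in I\big\}.$$
The Sobolev embedding gives $[f]_I\lesssim\|f\|_I$ for every $I$.

**Whitney Extension.** Let $\Pi$ be the $D$-dimensional space of polynomials of degree at most $p$. The *jet* $J_iF\in\Pi$ is the Taylor polynomial of $F$ at $x_i$. We use two published results.

> **Fact 1** (Fefferman, 2005; the value $N=2^D$ is from Shvartsman, 2008, Theorem 1.6; see also Bierstone and Milman, 2007). At each $x_i$, impose either $|F(x_i)-f_i|\le\sigma_i$ or a prescribed jet $J_iF=P_i$. Suppose that any $N$ or fewer of these constraints can be met with $\|F\|_{C^\nu}\le1$. Then all of them can be met with $\|F\|_{C^\nu}\lesssim1$, after multiplying the $\sigma_i$ by $O(1)$.

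> **Fact 2** (Fefferman, 2009a). There is a linear map $\mathcal T:\mathbb R^n\to C^\nu$ such that $\|\mathcal Tf\|_{C^\nu}\lesssim[f]_{[n]}$ and $|\mathcal Tf(x_i)-f_i|\lesssim\sigma_i[f]_{[n]}$ for all $f$ and $i$.

These are special cases of theorems on Whitney $\omega$-convex constraints, with $\omega(t)=t^\alpha$. They are stated there for $p\ge1$. We prove the elementary case $p=0$ in §A.

**Finiteness Numbers.** Let $k_\star$ be the least $k$ such that
$$[f]_{[n]}\lesssim\max_{|S|\le k}[f]_S \tag{3}$$
for all $n$, inputs, noise levels and $f$. Define $k_0$ in the same way with all $\sigma_i=0$. Fact 1 gives $k_0\le k_\star\le2^D$. For $1<\nu<2$ it is known that $k_0=3\cdot2^{d-1}$ (Shvartsman, 1987; Brudnyi and Shvartsman, 2001).

## 3 METHOD

In this section, we construct a family $\mathcal A$ of $O(n)$ small blocks. It depends on the inputs and the hyperparameters, but not on $B$.

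**High Level Approach.** Suppose that every small block has gain at most $1$. By Fact 1, the entire residual is then fitted by a function of Hölder norm $O(1)$. We will replace that function by one with the same values on the data and squared $\mathcal H$-norm $O(n)$. Hence some small block always gains an $\Omega(1/n)$ fraction of the error.

A search over all small blocks would be too expensive. The following construction leaves only $O(n)$ candidates.

**Ordering.** Relabel the inputs so that $x_i$ is farthest from $\{x_1,\dots,x_{i-1}\}$. Let $\ell_i$ be that distance, with $\ell_1=\infty$. The $\ell_i$ are nonincreasing. For $\delta>0$, the prefix $X_\delta=\{i:\ell_i\ge\delta\}$ is $\delta$-separated, and every input is at distance less than $\delta$ from it. Let $\pi(i,\delta)$ be the index in $X_\delta$ nearest to $x_i$.

Let $G_0$ be the graph with edges $\{i,j\}$ for $j<i$ and $\rho_{ij}\le6\ell_i$. The predecessors of $i$ are $\ell_i$-separated, so $|G_0|\lesssim n$. Moreover,
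$$\text{distinct }i,j\in X_\delta\text{ with }\rho_{ij}\le6\delta\text{ are adjacent in }G_0. \tag{4}$$

**Screening Sets.** For the construction only, add $\min(1,\ell_n)^{2\nu}/n$ to each $\sigma_i^2$, so that all noise levels are positive. For $P\in\Pi$ define
$$c_{i,S}(P)^2=\min\Big\{\|F\|_{\mathcal H}^2+\sum_{j\in S}F(x_j)^2/\sigma_j^2:\ J_iF=P\Big\}.$$
This positive definite form increases with $S$. Its matrix is the inverse of the GP posterior covariance of the derivatives of order at most $p$ at $x_i$, given observations on $S$.

Start from $S_i^0=\{i\}$. Given the sets of round $t$, do the following for each $i$.

1. Write each of the $n$ forms $c_{i,S_j^t}^2$ as a sum of squares of $D$ linear functionals.
2. Select $D$ of these $nD$ functionals by Gram–Schmidt, always pivoting on the largest remaining norm.
3. Let $S_i^{t+1}$ be the union of $\{i\}$ and the sets $S_j^t$ that supplied a pivot.

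By back substitution, every functional is a combination of the pivots with coefficients at most $2^{D-1}$ in magnitude. Each pivot is bounded by $c_{i,S_i^{t+1}}$. Therefore
$$c_{i,S_j^t}\lesssim c_{i,S_i^{t+1}}\qquad\text{for all }i,j. \tag{5}$$
After $N$ rounds, put $S_i=S_i^N$ and $c_i=c_{i,S_i}$. Each $S_i$ is small.

**Crossing Scales.** Measure a polynomial near $x_i$ at scale $\delta$ by
$$|P|_{i,\delta}^2=\sum_{|\beta|\le p}\delta^{2(|\beta|-\nu)}|\partial^\beta P(x_i)|^2 .$$
Let $u_i$ and $v_{i,\delta}$ be the norms on $\Pi^*$ dual to $c_i$ and $|\cdot|_{i,\delta}$. Thus $u_i$ is the posterior standard deviation of the jet, while $v_{i,\delta}$ measures how much a jet can change over distance $\delta$.

Let $e_{i,1}(\delta)\ge\dots\ge e_{i,D}(\delta)$ be the eigenvalues of $v_{i,\delta}^2$ relative to $u_i^2$. Each increases continuously and strictly from $0$ to $\infty$. Define $h_{i,r}$ by $e_{i,r}(h_{i,r})=1$, so that $h_{i,1}\le\dots\le h_{i,D}$.

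**Summary.** Let $G$ consist of $G_0$ and the $nD$ edges $\{i,\pi(i,h_{i,r})\}$, with loops allowed. For a block size $k\le N$, define
$$\mathcal A=\big\{I\subseteq S_i\cup S_j:\ \{i,j\}\in G,\ 1\le|I|\le k\big\}.$$
Then $|\mathcal A|\lesssim n$.

> **Algorithm 1: Alternating Projection with Overlapping Blocks**
>
> Build $\mathcal A$ and set $R=B-KW^{(0)}$. In each epoch $t=1,2,\dots$:
>
> 1. Repeat $m$ times: apply (1) to the block $I\in\mathcal P$ maximizing $\|R_I\|_F$.
> 2. Repeat $\lceil n/k\rceil$ times: apply (1) to the block $I\in\mathcal A$ maximizing $\|R\|_I$.

Phase 1 is one epoch of Wu et al. (2024), and it may be skipped. Phase 2 reads fewer than $n+k$ columns of $K$.

**Complexity.** We count exact arithmetic operations, real powers, and evaluations of $\phi$ and its derivatives at unit cost. The ordering, the graph $G_0$ and each screening round take $O(n^2)$ operations.

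The numbers $h_{i,r}$ need not be computed. Indeed, $j\in X_{h_{i,r}}$ exactly when $e_{i,r}(\ell_j)\ge1$, which is decided by the inertia of a $D\times D$ matrix. The construction therefore takes $O(n^2)$ operations and $O(n)$ memory.

An update in Phase 2 costs $O(nq)$, including the evaluation of all gains. The whole phase takes $O(n^2q)$ operations and $O(nq)$ memory.

## 4 CONVERGENCE

Our rate follows from a single inequality. All proofs are in the supplementary material.

**Proposition 1.** *Let $k_\star\le k\le2^D$. For every Matérn matrix, every $q$ and every $R\in\mathbb R^{n\times q}$,*
$$\|R\|_{[n]}^2\lesssim n\,\max_{I\in\mathcal A}\|R\|_I^2 .$$
*If all $\sigma_i=0$, it is enough that $k_0\le k\le 2^D$.*

**Theorem 1.** *For every $d\ge1$ and non-integer $\nu>0$ there is $\gamma=\gamma(\nu,d)>0$ with the following property. Let $K$ be any Matérn matrix, and let $k$ be as in Proposition 1 (for example, $k=2^D$). For every $B$, $\mathcal P$ and $W^{(0)}$, the iterate of Algorithm 1 after $t$ epochs satisfies*
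$$\|W^{(t)}-W^*\|_K^2\le\exp\big(-t/\kappa'-\gamma t\big)\,\|W^{(0)}-W^*\|_K^2 .$$
*If Phase 1 is skipped, the bound holds with the factor $\exp(-\gamma t)$.*

Thus $O(\log(1/\epsilon))$ epochs give relative error $\epsilon$. The constant does not depend on $n$, the hyperparameters or the number of right-hand sides. The inputs may be arbitrarily clustered, or may lie close to a curve or a surface.

The result extends to spectrally equivalent matrices. Suppose that $K/M\preceq K'\preceq K$ for a Matérn matrix $K$. Then Proposition 1 holds for $K'$ with the same blocks and an extra factor $M$, so Theorem 1 holds with $\gamma/M$. This covers every stationary kernel whose spectral density is comparable to that of $\phi$.

The next theorem shows what cannot be improved. It allows any rule for selecting blocks.

**Theorem 2.** *Consider updates (1) for $Kw=y$ started at $w=0$. Say that the error is halved when $\|w-w^*\|_K\le\frac12\|w^*\|_K$.*

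*(a) Overlap is necessary. Let $\mathcal P$ have $m\ge2$ blocks of size $b$, and let all $\sigma_i=\sigma>0$. Whenever the inputs lie in a sufficiently small ball, there is $y\ne0$ for which halving the error takes at least $m\kappa'/8$ updates on $\mathcal P$. As the ball shrinks, $\kappa'\to1+b/\sigma^2$.*

*(b) The block size is sharp. Let $k<k_\star$. For every $T$ there are a Matérn matrix with $n\le2^D$ and $y\neq0$ such that no $T$ updates on blocks of size at most $k$ halve the error. If $k<k_0$, the matrix can be chosen noise-free.*

*(c) The order of updates is sharp. For all $n$ and $k$ there is a Matérn system on which halving the error takes at least $n/(8k)$ updates on blocks of size at most $k$.*

By part (a), the original algorithm needs order $\kappa'$ epochs in the worst case, even for Matérn kernels. A sharper analysis of that algorithm could therefore not give Theorem 1.

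Part (b) and Theorem 1 together give an exact threshold. For noise-free Matérn-$3/2$ systems in $\mathbb R^3$, blocks of size $12$ achieve a uniform rate, and no choice of blocks of size $11$ does.

## 5 RELATED WORK

Projection methods for kernel interpolation go back at least to Faul and Powell (1999), who used many small overlapping sets, and to Beatson et al. (2001); see also Wendland (2004). We are not aware of a rate in that literature that is uniform over point sets. Griebel and Oswald (2012) showed that a stable subspace splitting yields a rate for greedy projections, and our step from Proposition 1 to Theorem 1 is that standard argument.

Nutini et al. (2022) refine the rates of greedy block rules, but on a fixed partition these remain subject to Theorem 2(a). Lu et al. (2018) combine greedy steps with randomized acceleration. Rathore et al. (2024) and Dereziński and Sidford (2025) remove the effect of the leading eigenvalues, at a cost that grows with their number. These methods apply to more general matrices than ours.

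Schäfer et al. (2021) use the farthest-point ordering and the pattern $G_0$ to compute sparse inverse Cholesky factors in near-linear time. Their accuracy theorem concerns noise-free Dirichlet Green's functions of integer order, and its constant depends on the homogeneity of the inputs. For $d=1$ and half-integer $\nu$, fast direct solvers are available (Chen et al., 2022).

The finiteness principle originates with Brudnyi and Shvartsman and was proved in general by Fefferman (2005). For the integer-order spaces $C^m$, Fefferman (2009b) exhibits $O(n)$ small sets that determine the interpolation norm. Our Lemma 6 is a Hölder counterpart with noise, and our screening recursion is modeled on Fefferman and Klartag (2009). Lemma 1 is a Whitney-type construction. For $D=1$, Lemma 5 is close to the weighted spanners of Abam et al. (2011). To our knowledge, Proposition 1 and Theorems 1 and 2 are new.

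## 6 CONCLUSION

For Matérn kernels of non-integer smoothness in fixed dimension, the condition number in the rate of alternating projection comes from using a partition. A linear number of small overlapping blocks removes it for every dataset and noise level. The block size required is exactly the finiteness number of the corresponding Hölder space.

---

# Supplementary Material

## A Interpolating Jets

The definition of $|\cdot|_{i,\delta}$ and Taylor's theorem give
$$(\delta/\delta')^{\nu}|P|_{i,\delta}\le|P|_{i,\delta'}\le(\delta/\delta')^{\alpha}|P|_{i,\delta}\qquad\text{if }\delta\le\delta', \tag{6}$$
$$|P|_{j,\delta}\asymp|P|_{i,\delta}\qquad\text{if }\rho_{ij}\lesssim\delta, \tag{7}$$
$$|J_iF|_{i,1}+|J_iF-J_jF|_{i,\rho_{ij}}\lesssim\|F\|_{C^\nu}\qquad\text{if }i\ne j. \tag{8}$$
The first lemma bounds a Sobolev norm by only $O(n)$ Hölder-type terms, however many scales the inputs occupy.

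**Lemma 1.** *For any $P_1,\dots,P_n\in\Pi$ there is $F\in\mathcal H$ with $J_iF=P_i$ for all $i$ and*
$$\|F\|_{\mathcal H}^2\lesssim\sum_i|P_i|_{i,1}^2+\sum_{\{i,j\}\in G_0}|P_i-P_j|_{i,\rho_{ij}}^2 .$$

*Proof.* Let $\delta_t=2^{-t}$, and choose $T\ge0$ with $2\delta_T<\ell_n$. Fix a smooth $\chi$ that equals $1$ on the unit ball and is supported in the ball of radius $2$. For $i\in X_{\delta_t}$ put
$$\chi_{t,i}=\chi\big((\cdot-x_i)/\delta_t\big),\qquad\theta_{t,i}=\chi_{t,i}\prod_{j<i}(1-\chi_{t,j}).$$
For each $t$, the $\theta_{t,i}$ sum to $1$ near every input. Their supports have bounded overlap, so $|\partial^\beta\theta_{t,i}|\lesssim\delta_t^{-|\beta|}$ for $|\beta|\le M:=\lfloor s\rfloor+1$. Define $F=\sum_{t=0}^Tg_t$, where
$$g_0=\sum_{i\in X_1}\theta_{0,i}P_i,\qquad g_t=\sum_{i\in X_{\delta_t}}\ \sum_{j\in X_{\delta_{t-1}}}\theta_{t,i}\,\theta_{t-1,j}\,(P_i-P_j).$$
Near the inputs, the sum telescopes to $\sum_i\theta_{T,i}P_i$. This equals $P_i$ near $x_i$, so $J_iF=P_i$.

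A nonzero term of $g_t$ with $t\ge1$ has $i\ne j$ and $\delta_t\le\rho_{ij}\le6\delta_t$. By (4) it corresponds to an edge of $G_0$, and each edge occurs for at most three values of $t$. Let $E_t$ be the sum of $|P_i-P_j|_{i,\rho_{ij}}^2$ over these terms, and let $E_0=\sum_i|P_i|_{i,1}^2$.

Each such term is supported in a ball of radius $2\delta_t$, and its derivative $\partial^\beta$ is $O(\delta_t^{\nu-|\beta|}|P_i-P_j|_{i,\rho_{ij}})$. The terms of $g_0$ obey the same bound with $|P_i|_{i,1}$. Bounded overlap gives
$$\|\partial^\beta g_t\|_{L^2}^2\lesssim\delta_t^{2s-2|\beta|}E_t\qquad(|\beta|\le M).$$
Hence $\int w_t|\hat g_t|^2\lesssim E_t$ for the weight $w_t(\xi)=\delta_t^{-2s}(1+|\delta_t\xi|^{2M})$. Since $0<s<M$, summing two geometric series gives $\sum_{t\ge0}1/w_t(\xi)\lesssim(1+|\xi|^2)^{-s}$. By Cauchy–Schwarz,
$$(1+|\xi|^2)^s|\hat F(\xi)|^2\lesssim\sum_tw_t(\xi)|\hat g_t(\xi)|^2 .$$
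Integrating gives $\|F\|_{\mathcal H}^2\lesssim\sum_tE_t$. ∎

**Lemma 2.** *Let $S\subseteq[n]$ be small.*

*(i) Suppose that $|P_i|_{i,1}\lesssim1$ for $i\in S$, and that $|P_i-P_j|_{i,\rho_{ij}}\lesssim1$ on the edges of a Euclidean minimum spanning tree of $S$. Then some $F$ with $\|F\|_{\mathcal H}\lesssim1$ has $J_iF=P_i$ on $S$.*

*(ii) For every $F\in C^\nu$, some $F'$ with $\|F'\|_{\mathcal H}\lesssim\|F\|_{C^\nu}$ has the same jets on $S$. Consequently $\|f\|_S\asymp[f]_S$.*

*Proof.* In (i), the tree path from $i$ to $j$ has $O(1)$ edges. By minimality of the tree, none is longer than $\rho_{ij}$. So (6) and (7) give $|P_i-P_j|_{i,\rho_{ij}}\lesssim1$ for all pairs. Now apply Lemma 1 to the point set $S$, or use a single cutoff if $|S|=1$.

For (ii), apply (i) to the jets of $F/\|F\|_{C^\nu}$ using (8), and then use (2). ∎

**The Added Noise.** Let $K_0$ be the noise-free kernel matrix. Lemma 1 with the constant polynomials $P_i=f_i$ gives
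$$f^\top K_0^{-1}f\lesssim n\min(1,\ell_n)^{-2\nu}|f|^2.$$
The variance added in §3 is therefore $O(\lambda_{\min}(K_0))$. It changes every norm $\|\cdot\|_I$ by at most a constant factor.

**Facts 1 and 2 for $p=0$.** Here $N=2$, and a prescribed jet is a value with zero tolerance. Suppose that $[f]_S\le1$ whenever $|S|\le2$. Then $|f_i|\le1+\sigma_i$ and $|f_i-f_j|\le\rho_{ij}^\alpha+\sigma_i+\sigma_j$.

Scan the indices with $\sigma_i\le1$ in increasing order of $\sigma_i$. Keep $i$ unless an index $j$ already kept has $\rho_{ij}^\alpha\le\sigma_i$. The kept values satisfy $|f_i|\le2$ and $|f_i-f_j|\le3\rho_{ij}^\alpha$. Let $\mathcal Tf$ be their classical Whitney extension, which is linear in $f$ and has norm $O(1)$.

If $i$ was discarded because of $j$, then $|\mathcal Tf(x_i)-f_i|\lesssim\rho_{ij}^\alpha+\sigma_i+\sigma_j\lesssim\sigma_i$. If $\sigma_i>1$, the error is $O(1+\sigma_i)=O(\sigma_i)$. This proves both facts.

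## B A Linear Number of Blocks Suffices

Throughout this section, the $\sigma_i$ include the added noise. If $i\in S$, the definition of $c_{i,S}$ gives
$$|P|_{i,1}+|P(x_i)|/\sigma_i\lesssim c_{i,S}(P). \tag{9}$$

**Lemma 3.** *For $i\ne j$ and $P\in\Pi$ there is $Q\in\Pi$ with $c_j(Q)+|P-Q|_{i,\rho_{ij}}\lesssim c_i(P)$.*

*Proof.* Assume $c_i(P)=1$. Take $U\subseteq[n]$ with $|U|\le N$, and root a minimum spanning tree of $U\cup\{i\}$ at $i$. Its depth is at most $N$. Starting with $P_i=P$, we assign to each vertex $a$ at depth $t$ a polynomial $P_a$ with $c_{a,S_a^{N-t}}(P_a)\lesssim1$.

Let $a'$ be a child of $a$, and put $S=S_{a'}^{N-t-1}$. By (5), $c_{a,S}(P_a)\lesssim1$. Let $F$ attain this minimum, and set $P_{a'}=J_{a'}F$. Then $c_{a',S}(P_{a'})\lesssim1$, and (8) gives $|P_a-P_{a'}|_{a,\rho_{aa'}}\lesssim1$.

By (9) and Lemma 2(i), some function of $C^\nu$-norm $O(1)$ has jet $P$ at $x_i$ and is $O(\sigma_a)$ at $x_a$ for each $a\in U$. Since $U$ was arbitrary, Fact 1 gives a single $F$ with
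$$J_iF=P,\qquad\|F\|_{C^\nu}\lesssim1,\qquad|F(x_a)|\lesssim\sigma_a\quad\text{for all }a\in[n].$$
For $a=i$, the last bound comes from (9).

Take $Q=J_jF$. Lemma 2(ii) on $S_j$ gives $c_j(Q)\lesssim1$, and (8) bounds $|P-Q|_{i,\rho_{ij}}$. ∎

Dualizing (6), (7) and Lemma 3 gives
$$(\delta/\delta')^\nu v_{i,\delta'}\le v_{i,\delta}\le(\delta/\delta')^\alpha v_{i,\delta'}\qquad\text{if }\delta\le\delta', \tag{10}$$
$$v_{j,\delta}\asymp v_{i,\delta}\quad\text{and}\quad u_j\lesssim u_i+v_{i,\delta}\qquad\text{if }\rho_{ij}\lesssim\delta. \tag{11}$$
The min–max theorem characterizes the crossing scales:

- $h\ge h_{i,r}$ if and only if $u_i\le v_{i,h}$ on some subspace of dimension $r$;
- $h\le h_{i,r}$ if and only if $v_{i,h}\le u_i$ on some subspace of dimension $D-r+1$.

**Lemma 4.** *There is $A=A(\nu,d)\ge2^{1/\alpha}$ such that $A\rho_{ij}\le h_{i,r}$ implies $h_{i,r}/A\le h_{j,r}\le Ah_{i,r}$.*

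*Proof.* Put $h=h_{i,r}$ and $\delta=h/A\ge\rho_{ij}$. The implicit constants below do not depend on $A$.

On a subspace of dimension $r$ we have $u_i\le v_{i,h}$. There, (10) and (11) give
$$u_j\lesssim v_{i,h}\lesssim A^{-\alpha}v_{j,Ah}.$$
For large $A$ this yields $h_{j,r}\le Ah$.

On a subspace of dimension $D-r+1$ we have $v_{i,h}\le u_i$. There,
$$v_{j,\delta}\lesssim v_{i,\delta}\le A^{-\alpha}u_i\lesssim A^{-\alpha}(u_j+v_{j,\delta}).$$
For large $A$ this yields $v_{j,\delta}\le u_j$, and hence $\delta\le h_{j,r}$. ∎

The next lemma passes from the edges of $G$ to all pairs. Summing along a path would lose one copy of $u_i$ per edge. The edges at the crossing scales prevent this loss.

**Lemma 5.** *Suppose that $P_1,\dots,P_n\in\Pi$ satisfy*
$$|\lambda(P_i-P_j)|\lesssim u_i(\lambda)+v_{i,\rho_{ij}}(\lambda)\qquad\text{for all }\lambda\in\Pi^* \tag{12}$$
*whenever $\{i,j\}\in G$ and $i\ne j$. Then (12) holds for all $i\ne j$.*

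*Proof.* Write $i\sim_\delta j$ if $\rho_{ij}\lesssim\delta$ and $|\lambda(P_i-P_j)|\lesssim u_i(\lambda)+v_{i,\delta}(\lambda)$ for all $\lambda$. By (10) and (11), this relation is symmetric, can be chained $O(1)$ times, and persists at any scale $\delta'\gtrsim\delta$.

By (4), $\pi(i,\tau)$ is equal or adjacent to $\pi(i,\tau')$ when $\tau\le\tau'\le2\tau$. It is also equal or adjacent to $\pi(j,\tau)$ when $\rho_{ij}\le\tau$. Passing through the scale $\max(\delta,\delta',\rho_{ij})$ in $O(1)$ such steps gives
$$\pi(i,\delta)\sim_\delta\pi(j,\delta')\qquad\text{if }\rho_{ij}\lesssim\delta\text{ and }\delta'\asymp\delta. \tag{13}$$
It therefore suffices to prove $i\sim_\delta\pi(i,\delta)$ for all $i$ and $\delta$. Indeed, for $\delta=\rho_{ij}$ we then have $i\sim_\delta\pi(i,\delta)\sim_\delta\pi(j,\delta)\sim_\delta j$.

Fix $i$ and $\delta$. Write $j=\pi(i,\delta)$ and $h_r=h_{i,r}$, with $h_0=0$ and $h_{D+1}=\infty$. If $\delta$ is within a factor $A$ of one of $h_1,\dots,h_D$, the claim follows from the corresponding edge $\{i,\pi(i,h_r)\}$ and (13).

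Otherwise $Ah_r<\delta<h_{r+1}/A$ for some $0\le r\le D$. Choose a subspace $\Lambda^-$ of dimension $r$ on which $u_i\le v_{i,h_r}$, and a subspace $\Lambda^+$ of dimension $D-r$ on which $v_{i,h_{r+1}}\le u_i$. A subspace of dimension zero needs no estimate below.

*Functionals in $\Lambda^+$.* Since $\rho_{ij}<\delta$, Lemma 4 gives $h_{j,r+1}\asymp h_{r+1}$. Two edges of $G$ and (13) then give
$$i\sim\pi(i,h_{r+1})\sim\pi(j,h_{j,r+1})\sim j$$
at scale $h_{r+1}$. Hence $|\lambda(P_i-P_j)|\lesssim u_i(\lambda)$ on $\Lambda^+$.

*Functionals in $\Lambda^-$.* Let $\tau_t=\min(2^th_r,\delta)$, and follow the path $i,\pi(i,\tau_0),\pi(i,\tau_1),\dots$ until $\tau_t=\delta$. The step ending at $\pi(i,\tau_t)$ is either trivial or an edge of $G$ with both endpoints within $\tau_t$ of $x_i$. By (10)–(12), it contributes at most a constant times
$$u_i(\lambda)+v_{i,\tau_t}(\lambda)\le2v_{i,\tau_t}(\lambda)\le2(\tau_t/\delta)^\alpha v_{i,\delta}(\lambda).$$
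The sum is geometric, so $|\lambda(P_i-P_j)|\lesssim v_{i,\delta}(\lambda)$ on $\Lambda^-$.

*General functionals.* Since $A^{-\alpha}\le\frac12$, we have $u_i\le\frac12v_{i,\delta}$ on $\Lambda^-$ and $v_{i,\delta}\le\frac12u_i$ on $\Lambda^+$. The two subspaces thus meet only at $0$, and every $\lambda$ splits as $\lambda^-+\lambda^+$. The triangle inequality gives
$$u_i(\lambda^+)\le u_i(\lambda)+\tfrac12v_{i,\delta}(\lambda^-),\qquad v_{i,\delta}(\lambda^-)\le v_{i,\delta}(\lambda)+\tfrac12u_i(\lambda^+).$$
Adding these yields $u_i(\lambda^+)+v_{i,\delta}(\lambda^-)\le2u_i(\lambda)+2v_{i,\delta}(\lambda)$. Together with the two estimates above, this proves $i\sim_\delta j$. ∎

**Lemma 6.** *For every $f\in\mathbb R^n$, we have $[f]_{[n]}\lesssim\max_{\{i,j\}\in G}\|f\|_{S_i\cup S_j}$.*

*Proof.* By homogeneity, assume that the maximum is at most $1$. Let $F_S$ be the minimizer in (2) on the set $S$, and put $P_i=J_iF_{S_i}$. Every vertex lies on an edge of $G$, so $\|f\|_{S_i}\le1$. Hence
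$$|P_i|_{i,1}\lesssim1,\qquad|P_i(x_i)-f_i|\le\sigma_i. \tag{14}$$

Consider an edge $\{i,j\}$ with $i\ne j$, and let $I=S_i\cup S_j$. The function $F_I-F_{S_i}$ shows that $c_i(J_iF_I-P_i)\le2$, and the same holds at $j$. Write
$$P_i-P_j=(P_i-J_iF_I)+(J_iF_I-J_jF_I)+(J_jF_I-P_j).$$
Then (8) and (11) give (12) on this edge. By Lemma 5, (12) holds for all pairs.

The support function of a sum of two unit balls is the sum of the dual norms. So for all $i\ne j$ we can write
$$P_i-P_j=Y_{ij}+Z_{ij},\qquad c_i(Y_{ij})+|Z_{ij}|_{i,\rho_{ij}}\lesssim1 .$$

Now let $|U|\le N$, and root a minimum spanning tree of $U$. We choose polynomials $Q_i$ with $c_i(Q_i-P_i)\lesssim1$, starting with $Q_i=P_i$ at the root. For a child $j$ of $i$, apply Lemma 3 to $Q_i-P_i+Y_{ij}$. This gives $Y'$ with
$$c_j(Y')+|Q_i-P_i+Y_{ij}-Y'|_{i,\rho_{ij}}\lesssim1 .$$
Set $Q_j=P_j+Y'$. Then $Q_i-Q_j=(Q_i-P_i+Y_{ij}-Y')+Z_{ij}$, so $|Q_i-Q_j|_{i,\rho_{ij}}\lesssim1$. The tree has depth less than $N$, so all constants remain bounded.

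By (9) and (14), $|Q_i|_{i,1}\lesssim1$ and $|Q_i(x_i)-f_i|\lesssim\sigma_i$ on $U$. Lemma 2(i) gives $[f]_U\lesssim1$, and Fact 1 finishes the proof. ∎

## C Proofs of the Main Results

**Proof of Proposition 1.** We first work with the added noise. Apply Lemma 1 to $P_i=J_i(\mathcal Tf)$, where $\mathcal T$ is the map of Fact 2. Using the resulting function in (2) gives
$$\|f\|_{[n]}^2\lesssim\sum_i|P_i|_{i,1}^2+\sum_{\{i,j\}\in G_0}|P_i-P_j|_{i,\rho_{ij}}^2+\sum_i\frac{(\mathcal Tf(x_i)-f_i)^2}{\sigma_i^2}.$$
The right side is a sum of squares of $O(n)$ linear functionals $\mu_a(f)$. By (8) and Fact 2, each is $O([f]_{[n]})$. Lemma 6 therefore gives
$$\|f\|_{[n]}^2\lesssim\sum_a\mu_a(f)^2,\qquad|\mu_a(f)|\lesssim\max_{\{i,j\}\in G}\|f\|_{S_i\cup S_j}. \tag{15}$$
By §A, both inequalities remain true, with the same $\mu_a$, for the original noise levels. We use those from now on.

For a small set $I$, Lemma 2(ii) and (3) give
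$$\|f\|_I\lesssim[f]_I\lesssim\max_{S\subseteq I,\,|S|\le k}[f]_S\lesssim\max_{S\subseteq I,\,|S|\le k}\|f\|_S .$$
This step needs $k\ge k_\star$, or $k\ge k_0$ in the noise-free case. Thus $|\mu_a(f)|\lesssim\max_{I\in\mathcal A}\|f\|_I$.

Finally, let $r_1,\dots,r_q$ be the columns of $R$. By linearity,
$$\sum_{j=1}^q\mu_a(r_j)^2=\max_{|z|=1}\mu_a(Rz)^2\lesssim\max_{|z|=1}\max_{I\in\mathcal A}\|Rz\|_I^2\le\max_{I\in\mathcal A}\|R\|_I^2 .$$
Sum over the $O(n)$ indices $a$, and apply the first inequality in (15) to each column. ∎

**Proof of Theorem 1.** Let $C$ be the constant in Proposition 1. Each update in Phase 2 multiplies the squared error by at most $1-1/(Cn)$. The whole phase multiplies it by at most $e^{-1/(Ck)}\le e^{-\gamma}$, where $\gamma=1/(C\,2^D)$. Phase 1 contributes the factor $e^{-1/\kappa'}$ recalled in §2. ∎

**Lemma 7.** *Suppose that $\|y\|_I\le\eta\|y\|_{[n]}$ for every permitted block $I$. Then any $T$ updates started at zero leave $\|w-w^*\|_K\ge(1-\eta\sqrt T)\|w^*\|_K$.*

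*Proof.* Let $\mathsf P_I$ be the $K$-orthogonal projection onto the vectors supported in $I$. An update replaces $w$ by $(w-\mathsf P_Iw)+\mathsf P_Iw^*$. These two terms are $K$-orthogonal, and
$$\|\mathsf P_Iw^*\|_K=\|y\|_I\le\eta\|w^*\|_K.$$
So $\|w\|_K^2$ grows by at most $\eta^2\|w^*\|_K^2$ per update. The triangle inequality gives the claim. ∎

**Proof of Theorem 2.** By Lemma 7, halving the error takes at least $1/(4\eta^2)$ updates.

(a) As the inputs coalesce, $K$ tends to $\mathbf 1\mathbf 1^\top+\sigma^2\mathrm{Id}$, for which $\kappa'=1+b/\sigma^2$. Let $y$ equal $1$ on $\lfloor m/2\rfloor$ blocks, $-1$ on as many others, and $0$ elsewhere. In the limit,
$$\|y\|_{[n]}^2=\frac{2\lfloor m/2\rfloor b}{\sigma^2},\qquad\max_{I\in\mathcal P}\|y\|_I^2=\frac b{b+\sigma^2}.$$
The ratio of the second quantity to the first is at most $3/(2m\kappa')$. By continuity, we may take $\eta^2=2/(m\kappa')$ for inputs in a sufficiently small ball.

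(b) Since (3) fails for $k$, for every $\varepsilon>0$ there are data with $\max_{|S|\le k}[f]_S<\varepsilon[f]_{[n]}$. If $k<k_0$, these data can be taken noise-free. By Fact 1, some $U$ with $|U|\le N$ has $[f]_{[n]}\lesssim[f]_U$.

Keep only the inputs in $U$, and put $y=f_U$. For $S\subseteq U$ with $|S|\le k$, Lemma 2(ii) gives $\|y\|_S\lesssim\varepsilon\|y\|_U$. Thus $\eta$ can be made arbitrarily small.

(c) Take zero noise and $y=\mathbf 1$. As the inputs move apart, $K$ tends to the identity, so we may take $\eta^2=2k/n$. ∎

## D Additional Discussions

Theorem 1 is a result for fixed $\nu$ and $d$, in exact arithmetic. We have not estimated $\gamma$, and the constants in our construction grow very rapidly with $D$. Some dependence on the dimension is unavoidable, since Theorem 2(b) forces blocks of size at least $3\cdot2^{d-1}$ when $\nu=3/2$.

We report no experiments and claim no practical speed-up. Small sequential updates are poorly suited to GPUs. Our comparison also counts passes over $K$ and does not address fast summation methods.

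Integer $\nu$ is not covered, because the embedding of $\mathcal H$ in the Hölder space fails there. The squared exponential kernel is also outside our analysis.
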